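# Adaptive Task Assignment Against a Colluding Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Requesters in crowdsourcing markets often screen workers with gold standard tasks, but workers who share information can learn to recognize these tasks. Redundancy is an expensive substitute: if a fraction $\alpha$ of workers is honest, non-adaptive assignment needs $\Omega(1/\alpha)$ labels per task. We show that adaptive assignment can remove this cost. Workers arrive once, in random order. Honest workers err independently, at rates that depend on the worker and the task type. All others are controlled by an adversary who knows the true labels but cannot see what honest workers are asked. Suppose that the requester knows $\alpha$ and a range of skills, that the honest workers could complete the $n$ tasks, and that each worker's capacity lies between $\tilde O(1/\alpha)$ and $n/\tilde O(1)$. Our algorithm then labels all but a small fraction of the tasks correctly using $\tilde O(1/\alpha)$ gold tasks. For any fixed $\eta>0$, its total number of labels, tests included, is at most $1+\eta$ times the value of an offline linear program that knows who is honest and how skilled they are. With nearly perfect honest workers, $1+\eta$ labels per task suffice.

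## 1. Introduction

Much of the labeled data used in machine learning is bought from anonymous workers who appear once, answer some questions, and leave. A requester who cannot rely on these workers has two standard remedies. He can ask each question many times, or he can test each worker and keep those who do well. Ho, Jabbari & Vaughan (2013) gave a principled version of the second remedy. Their algorithm estimates each arriving worker's skills from *gold standard* tasks, whose labels are known, and then assigns tasks so as to compete with an offline optimum.

This approach needs workers to treat tests and real tasks alike. Colluding workers can spot tests by their repetition, and this attack has been implemented (Checco et al., 2020). Imagine that 99% of workers belong to a group that guesses on new questions and answers correctly once it has seen a question a hundred times. A small gold set soon stops catching anyone. A subtler group can match the accuracy of good workers and still defeat a vote by making all of its mistakes on the same tasks.

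Provable defenses have therefore relied on redundancy (Steinhardt et al., 2016; Meister & Valiant, 2018). If a fraction $\alpha$ of workers is honest, then about $1/\alpha$ labels must be bought before a task reaches even one honest worker.

We show that this factor can be avoided. We add to the model of Ho et al. an adversary who controls most of the workers and knows every true label, but does not see the honest workers' sessions. We assume that the requester knows $\alpha$ and a range of skills, and that the honest workers have enough total capacity. If each worker can answer between $\tilde O(1/\alpha)$ and $n/\tilde O(1)$ questions, our algorithm pays nearly the cost of an offline benchmark that hires only honest workers and knows their skills. It uses $\tilde O(1/\alpha)$ gold tasks. Its accuracy guarantee concerns the fraction of tasks that are mislabeled. Here $\tilde O$ hides polylogarithmic factors and polynomial dependence on the accuracy parameters, the skill range, and the number of task types.

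The algorithm tests workers on tasks that earlier workers have answered. A task answered by an honest worker looks new to the adversary, so it makes a good test. We never learn which earlier workers were honest. Instead we test against a group that contains at least one, and use the lowest score. The adversary can make this expensive by enlarging the group, but a worker joins only after doing enough accurate work to pay for the tests she causes.

We also prove lower bounds. With few gold tasks, a cost independent of $\alpha$ requires capacity $\Omega(1/\alpha)$, private sessions, and decisions within a session that use answers to non-gold tasks.

## 2. Related Work

We take from Ho et al. (2013) the model of typed tasks and transient workers, the linear programming benchmark, and the use of dual task weights. In their model the requester may look at each answer before deciding whether to keep the worker, and our results depend on this feature. Their workers do not collude, every worker takes a gold test, and their competitive ratio leaves out the cost of these tests. Karger et al. (2014) showed that adapting between workers saves at most a constant factor in the worst case for homogeneous tasks. Khetan & Oh (2016) showed that it helps when difficulties vary. Both assume independent errors.

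The closest work on collusion is that of Steinhardt et al. (2016). With $n$ workers and $n$ items, they approximately recover a constant top quantile using $\tilde O(1/(\alpha^3\epsilon^4))$ ratings per worker, and they ask whether adaptivity can reduce the work. We answer this question for total work in binary classification, under the noise model of Ho et al. Their result is stronger in other respects: it allows more general honest workers, needs fewer trusted labels, and has no logarithmic dependence on $n$. Meister & Valiant (2018) study non-adaptive recovery when each worker answers very few questions. By Theorem 5 below, no non-adaptive method can avoid a factor of $1/\alpha$.

Kleindessner & Awasthi (2018) consider a colluding minority. Awasthi et al. (2017) and Zeng & Shen (2023) tolerate a bad majority in PAC learning by pruning a pool of labelers. Augustine et al. (2026) tolerate one in distributed computing, where honest outputs are exact.

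Reusing answers as tests is an old idea (Sarmenta, 2002; von Ahn et al., 2008). We borrow two refinements of it. De Alfaro et al. (2016) arrange rational workers in a supervision tree. Goel & Faltings (2019) infer a worker's accuracy from her agreement with a peer of known accuracy, assuming that each worker uses the same strategy on all of her tasks. Our adversary violates this assumption, since it recognizes tasks that its other workers have seen. The principle that one honest party among many can suffice is familiar from refereed delegation (Canetti et al., 2013).

Our aggregation rule is the sequential test of Wald (1945). We analyze it with the potential of Freund & Schapire (1997) and a two-sided accuracy condition like that of martingale boosting (Long & Servedio, 2005). The task weights follow the drift-plus-penalty method (Neely, 2010); see also Agrawal & Devanur (2015).

## 3. The Model

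There are $n$ tasks with arbitrary unknown labels $\ell_i\in\{-1,1\}$. They fall into $T$ known types, with $n_\tau$ tasks of type $\tau$. A pool of $m$ workers arrives in uniformly random order. During a worker's *session*, the requester may ask her up to $M$ distinct tasks, choosing each in light of earlier answers. Sessions do not overlap, and workers do not return.

**Honest workers:** An unknown set $H$ of workers is honest. Worker $j\in H$ answers a task of type $\tau$ correctly with an unknown probability $p_{\tau,j}$, independently of everything else.

**The adversary:** All other workers are controlled by one computationally unbounded adversary. It knows the labels, $H$, the skills, the arrival order, and the algorithm. It sees everything that happens in its own workers' sessions. It does not see the requester's random choices or the contents of honest sessions.

**Gold standard tasks:** Before any worker arrives, the requester may privately select some tasks and obtain their true labels.

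**Skill range:** The requester knows $\alpha>0$ and numbers $1/2<p_{\min}\le p_\tau<1$ such that, for each type $\tau$, at least $\alpha m$ honest workers have $p_{\tau,j}\ge p_\tau$. We call them *experts* for $\tau$. Different types may have different experts. Let $p_{\max}=\max_\tau p_\tau$. Our benchmark gives no credit for skills below $p_{\min}$ and treats skills above $p_\tau$ as $p_\tau$.

**Notation:** Fix $\epsilon,\delta\in(0,1/2)$ and $\eta\le 1/100$ with $1/\eta$ a positive integer. Define
$$\lambda(p)=\ln\frac{p}{1-p},\qquad d(p)=(2p-1)\lambda(p),\qquad A=\ln\frac1\epsilon,\qquad C=A+\lambda(p_{\max}).$$
The quantity $d(p)$ is the KL divergence between a worker's answers under the two possible labels. We write $\beta_{\min}=2p_{\min}-1$ and $d_{\min}=d(p_{\min})$. The average of $f$ over a set $B$ of tasks is written $\langle f\rangle_B$.

## 4. An Offline Benchmark

We first explain how to combine labels whose errors are coordinated, and then define the cost with which we compete.

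### 4.1. Aggregating Coordinated Labels

Let $h=\eta\lambda(p_{\min})$. A *grade* for type $\tau$ is a number $g\in[p_{\min},p_\tau]$ for which $\lambda(g)$ is a multiple of $h$. Let $g_\tau$ be the largest grade.

Each task has a *tally* $S_i$, initially zero. Accepting an answer $b_i$ at grade $g$ adds $\lambda(g)b_i$ to the tally. A task is *active* while $|S_i|<A$, and is *retired* afterwards. The final prediction is $\operatorname{sign}(S_i)$.

Answers are accepted in *blocks*. A block consists of active tasks that have the same type and the same tally. Let
$$\theta=\frac{\eta\, d_{\min}(1-p_{\max})}{4C}.$$
For a block $B$, let $B_y$ be its tasks with true label $y$. The answers on $B$ are *$g$-accurate* if, for both values of $y$, at most $(1-g)|B_y|+\theta|B|$ answers on $B_y$ are wrong. This condition takes the place of independence. Let $I_\tau$ be the sum of $d(g)$ over all accepted answers of type $\tau$.

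**Lemma 1.** *Suppose that every block accepted at grade $g$ is $g$-accurate. Then at most $(\epsilon+\eta)n$ tasks retire with the wrong sign. Moreover, at most $n_\tau-(1-\eta)I_\tau/C$ tasks of type $\tau$ have $\ell_iS_i\le0$. In particular, $I_\tau\le Cn_\tau/(1-\eta)$.*

All proofs are in the appendix.

### 4.2. Linear Programming Formulation

For $j\in H$, let $d_{\tau,j}=d(\min\{p_{\tau,j},p_\tau\})$ if $p_{\tau,j}\ge p_{\min}$, and let $d_{\tau,j}=0$ otherwise. Let $\mathrm{OPT}$ be the value of the following *offline LP*, in which $y_{\tau,j}\ge0$ is the number of tasks of type $\tau$ given to worker $j$:
$$\begin{aligned}\min\ &\textstyle\sum_\tau\sum_{j\in H}y_{\tau,j}\\ \text{s.t. }&\textstyle\sum_\tau y_{\tau,j}\le M&&\forall j\in H\\ &\textstyle\sum_{j\in H}d_{\tau,j}y_{\tau,j}\ge Cn_\tau&&\forall\tau.\end{aligned}$$
If the LP is feasible, then $n\le\mathrm{OPT}\le Cn/d_{\min}$, because every nonzero $d_{\tau,j}$ lies in $[d_{\min},C]$.

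The LP bounds the cost of every fully informed algorithm that meets a somewhat smaller error target.

**Theorem 1.** *Suppose that every honest skill $p_{\tau,j}$ lies in $\{1/2\}\cup[p_{\min},p_\tau]$. Consider any adaptive algorithm that knows $H$ and the skills, uses no gold tasks, and queries only honest workers, in any order and within their capacities. Suppose that for every label vector it errs on each task with probability at most $\epsilon(1-p_{\max})/(4p_{\max})$. Then it requests at least $\mathrm{OPT}$ labels in expectation.*

The integer program of Ho et al. requires $\sum_j(2p_{\tau,j}-1)^2\ge2A$ over the workers assigned to each task. Note that $d(p)\ge2(2p-1)^2$, and that $C\le2A$ when $p_{\max}\le1-\epsilon$. In that case, with skills as in Theorem 1, $\mathrm{OPT}$ is at most half the value of their program on the honest workers.

## 5. The Online Setting

An online algorithm must accept only accurate blocks, spend little on tests, and send each worker to the right type. We take these requirements in turn. The results of this section concern the complete algorithm of Section 5.4, under the assumptions of Theorem 4.

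We use a packet size $s=\tilde O(1)$, a window length $D=\tilde O(1/\alpha)$, a size $Q=\tilde O(1/\alpha)$ with $Q/s$ a power of two, and an urn size $N$ proportional to $n$. Their values are given in Appendix A.1.

### 5.1. Testing Workers Against Each Other

For each type we work on one *urn* at a time. An urn is a set of $N$ active tasks with the same tally, placed in $N$ *slots* in uniformly random order. Blocks are taken from consecutive unused slots. Accepted answers are added to the tallies when the urn is closed.

The first $Q$ slots of each urn hold gold tasks. To arrange this, the requester draws in advance a random ordering of all tasks for each future urn, and learns the labels of a short prefix of each ordering.

The workers who arrive while an urn is open are divided into consecutive *windows* $1,2,\dots$ of $D$ workers each. Some of them become *auditors*, as described in Section 5.2. Auditor $k$ has a *score* $\sigma_k$ and a block of $Q$ tasks that she has answered. This block is split uniformly at random into *packets* of $s$ tasks, which are stored with her answers.

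Window $0$ has a single auditor, the requester. He has score $1$, and his block consists of the gold slots with their true labels. One of his packets is spent immediately to compute an estimate $\hat\mu$ of the urn's mean label. Window $w$ is tested by the auditors of window $\lfloor w/2\rfloor$.

> **Algorithm 1** Serving a Block
>
> **Input:** a worker in window $w$, a grade $g$, and a block size.
>
> 1. Let $B$ be the next block of that size. Take one unused packet $P_k$ from each auditor $k$ of window $\lfloor w/2\rfloor$.
> 2. Ask the worker all tasks in $B$ and in these packets, in uniformly random order. Let $b$ denote her answers and $a$ the stored answers.
> 3. Give $B$ the score $\sigma=\min\{1,\ \min_k\langle ab\rangle_{P_k}/\sigma_k\}$.
> 4. Let $\beta=2g-1$. Accept $B$ at grade $g$ if $\sigma-\beta+2\theta\ge|\langle b\rangle_{P_k}-\beta\hat\mu|$ for every $k$. Otherwise reject it.

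A dishonest worker cannot inflate her score, because she cannot distinguish an honest auditor's packet from $B$. A dishonest auditor cannot deflate an honest worker's score, because the auditor's own score was not inflated. These two facts support each other by induction. A little precision is lost in each generation, which is why the windows form a tree of logarithmic depth. The comparison with $\hat\mu$ prevents a worker from concentrating her errors on one label.

**Theorem 2.** *With probability at least $1-\delta/3$, both of the following hold throughout the execution.*

*1) Every block accepted at grade $g$ is $g$-accurate.*

*2) Every block of type $\tau$ served at grade $g$ to an honest worker with $p_{\tau,j}\ge g$ is accepted, and every complete window contains an expert.*

### 5.2. Paying for the Tests

A *run* serves blocks of one type and grade to one worker, and stops at the first rejection if it has not been ended earlier. It uses $1/\eta$ blocks of size $s$, then $1/\eta$ blocks of size $2s$, then $1/\eta$ of size $4s$, and so on. Every block $B$ therefore satisfies
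$$|B|\le s+\eta\cdot(\text{total size of the earlier blocks in its run}).\tag{1}$$

A *qualifying run* uses the top grade $g_\tau$ and ends with its first block of size $Q$. If that block is accepted, the worker becomes an auditor, with that block and its score. A completed qualifying run contains between $Q/\eta$ and $2Q/\eta$ accepted answers, and it gives rise to at most $Q$ later test questions.

Let $Y$ be the number of accepted answers and $X$ the total number of labels requested.

**Lemma 2.** *No worker is asked more than $M$ tasks, and no auditor runs out of packets. On the event of Theorem 2, $X\le(1+5\eta)Y+2\eta n$.*

### 5.3. Adjusting the Task Weights

Ho et al. learn task weights from an initial sample of workers. An adversary could distort such a sample by working well at first and then stopping, so we adjust the weights after every session.

Each type has a target rate $r_\tau=(1-6\eta)Cn_\tau/m$ and a *backlog* $Z_\tau$, initially zero. With $\rho=4T/(\eta^2Cnd_{\min})$, define the task weight and the task value by
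$$x_\tau=\frac1{d(g_\tau)}+\rho Z_\tau,\qquad v(\tau,g)=x_\tau d(g)-1.$$
If a session increases $I_\tau$ by $c_\tau$, we set $Z_\tau\leftarrow\max\{0,Z_\tau+r_\tau-c_\tau\}$. A type is *finished* when no further urn can be formed for it.

**Theorem 3.** *With probability at least $1-2\delta/3$, the event of Theorem 2 holds, $Y\le(1+5\eta)\mathrm{OPT}$, and the final backlogs satisfy $\sum_\tau Z_\tau\le\eta Cn$.*

The proof uses the fact that every accepted answer has nonnegative value. Dishonest workers can therefore only add to the value collected from honest ones.

### 5.4. Combining the Pieces

> **Algorithm 2** Main Algorithm
>
> **for** each arriving worker **do**
>
> 1. For each unfinished type, close its urn if fewer than $M$ slots are unused. If the type has no open urn, open one. If this is impossible, declare the type finished and keep $Z_\tau=0$ from now on.
> 2. Give the worker a qualifying run for each unfinished type.
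> 3. Give her one *production run* for each pair $(\tau,g)$ with $v(\tau,g)>0$, in decreasing order of value. End the session just before any block whose acceptance would bring her accepted production answers above $(1-2\eta)M$.
> 4. Update the backlogs of the unfinished types.
>
> **end for**
>
> Close all urns and output the signs of the tallies.

**Theorem 4.** *There is a number $K$, bounded by a fixed polynomial in*
$$T,\quad \frac1\eta,\quad \ln\frac1\epsilon,\quad \frac1{\beta_{\min}},\quad \frac1{1-p_{\max}},\quad \ln\frac{nm}\delta,$$
*for which the following holds in the model of Section 3. Suppose that the offline LP is feasible and that $K/\alpha\le M\le n/K$. Then the Main Algorithm uses at most $K/\alpha$ gold tasks, and against any adversary, with probability at least $1-\delta$:*

*1) It requests at most $(1+13\eta)\,\mathrm{OPT}$ labels, including all tests and rejected answers.*

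*2) It mislabels at most $(\epsilon+10\eta)n$ tasks.*

**Corollary 1.** *Suppose that there is one task type and that at least $\alpha m$ workers are honest and err with probability at most $\epsilon/2$. Set $p_{\min}=p_{\max}=1/(1+\epsilon)$. If $K/\alpha\le M\le n/K$ and $m\ge6n/(\alpha M)$, then with probability at least $1-\delta$ the Main Algorithm requests at most $(1+7\eta)n$ labels and mislabels at most $(\epsilon+10\eta)n$ tasks.*

In the corollary most tasks are seen by exactly one worker, who may well be dishonest.

## 6. Lower Bounds

Consider one task type with independent, uniformly random labels. Each worker is honest independently with probability $\alpha\le1/2$, and honest workers never err. With probability at least $1-e^{-\alpha m/8}$, this gives an instance of our model with honest fraction at least $\alpha/2$.

**Theorem 5.** *Suppose that an algorithm uses $n_0$ gold tasks and, against every adversary, mislabels at most $\epsilon n$ tasks in expectation. Let $\bar X$ be its worst-case expected number of labels, and let $n'=(1-2\epsilon)n-n_0$.*

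*1) In all cases, $\bar X\ge n'/(\alpha M)$.*

*2) If each worker's tasks are chosen before she answers any of them, then $\bar X\ge n'/\alpha$.*

*3) If the adversary can see which tasks honest workers are asked, then $\bar X\ge(n'-n_0M)/\alpha$.*

*4) If decisions within a session depend on the current worker's answers only through gold tasks, then $\bar X\ge(n'-3n_0M)/(2\alpha)$.*

Part 1 shows that, for fixed accuracy parameters, the minimum capacity in Theorem 4 is optimal up to polylogarithmic factors. Part 2 covers algorithms that adapt only between workers. Part 4 covers gold-based screening of the kind used by Ho et al. To avoid the factor $1/\alpha$, such screening needs $\Omega(n/M)$ gold tasks.

## 7. Conclusion

When sessions are private and long enough, and honest errors follow the model of Ho et al., a colluding majority adds almost nothing to the number of labels that must be bought. The polynomial $K$ is large, and we have not tried to make the algorithm practical.

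Three questions remain open. The first is whether the bound $\Omega(1/(\alpha M))$ per task can be matched when $M$ is well below $1/\alpha$. The second is whether the number of gold tasks can be made logarithmic in $1/\alpha$. The third concerns tasks whose difficulty varies within a type. Our analysis does not cover them, since an adversary could cheat on exactly those tasks where honest auditors are least reliable.

## A. Appendix

### A.1. Parameters and Standard Inequalities

Let $L=c\ln(nm/\delta)$ for a sufficiently large absolute constant $c$. Set
$$\kappa=\frac{\theta}{\log_2(2m)},\qquad \xi=\frac{\kappa\beta_{\min}^2}{14},\qquad s=\Big\lceil\frac{2L}{\xi^2}\Big\rceil,\qquad D=\Big\lceil\frac L\alpha\Big\rceil.$$
Each type has at most $G=\lambda(p_{\max})/h$ grades, and an active tally takes at most $V=2A/h+1$ values. Set
$$R=\frac{(G+1)\log_2(2n)}{\eta},\qquad N=\Big\lfloor\frac{\eta n}{TV}\Big\rfloor,$$
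and let $Q/s$ be the least power of two that is at least $2DR$. We will use
$$M\ge\frac{3TQ}{\eta^2},\qquad N\ge4M,\qquad n\ge ML\Big(\frac{32TC}{\eta^3d_{\min}}\Big)^2.\tag{2}$$
We have $Q\le8LRs/\alpha$, $\lambda(p_{\min})\ge2\beta_{\min}$, and $\lambda(p_{\max})\le1/(1-p_{\max})$. Hence (2) follows from $K/\alpha\le M\le n/K$ for a polynomial $K$ as in Theorem 4. Note also that $4\theta\le\eta\beta_{\min}$.

We use the following inequalities. The first three hold for sampling without replacement by Theorem 4 of Hoeffding (1963).

- *Hoeffding.* An average of at least $s$ values in $[-1,1]$, independent or sampled without replacement, is within $\xi$ of its mean except with probability $2e^{-s\xi^2/2}\le2e^{-L}$.
- *Bernstein.* Consider a list of numbers in $[0,b]$ whose squares sum to at most $v$. The sum of a random subset of fixed size is within $\sqrt{2vL}+bL$ of its mean except with probability $2e^{-L}$.
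- *Chernoff.* A hypergeometric variable with mean at least $2Q$ is below $Q$ with probability at most $e^{-Q/4}\le e^{-L}$.
- *Bretagnolle & Huber (1979).* For any distributions $\mathbb P,\mathbb P'$ and event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

Until Appendix A.7 we analyze an idealized algorithm. It has an independent random ordering for every urn and always knows the labels in the first $Q$ slots. It opens at most $Tm\le nm$ urns. It halts if it needs auditors from a window that has none, which does not happen on the event of Theorem 2.

### A.2. Proof of Lemma 1

Consider a block $B$ accepted at grade $g$. Write $\lambda=\lambda(g)$, and let $W_y$ be the number of wrong answers on $B_y$. The block increases $\sum_i\ell_iS_i$ by
$$\lambda(|B|-2W_1-2W_{-1})\ge\lambda|B|(2g-1-4\theta)\ge(1-\eta)d(g)|B|.$$
So the sum of $\ell_iS_i$ over type $\tau$ is at least $(1-\eta)I_\tau$. Only active tallies change, so every term is at most $C$. At least $(1-\eta)I_\tau/C$ terms are therefore positive. This proves the last two claims. It also gives $d_{\min}Y\le\sum_\tau I_\tau\le2Cn$, where $Y$ is the number of accepted answers.

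For the first claim, let $\Phi=\sum_ie^{-\ell_iS_i}$, which starts at $n$. If the common tally of $B$ is $S$, the contribution of $B_y$ changes from $e^{-yS}|B_y|$ to
$$e^{-yS}\big[(|B_y|-W_y)e^{-\lambda}+W_ye^\lambda\big]\le e^{-yS}\big[|B_y|+\theta|B|e^\lambda\big].$$
Here we used $ge^{-\lambda}+(1-g)e^\lambda=1$. Since $|S|<A$ and $e^\lambda\le1/(1-p_{\max})$, the final potential satisfies
$$\Phi\le n+\frac{2\theta e^AY}{1-p_{\max}}=n+\frac{\eta e^Ad_{\min}Y}{2C}\le n+\eta e^An.$$
Each wrongly retired task contributes at least $e^A=1/\epsilon$, so there are at most $(\epsilon+\eta)n$ of them. □

### A.3. Proof of Theorem 1

Fix the labels, and let $z_{i,j}$ be the probability that worker $j$ is asked task $i$. Suppose we flip the label of one task $i$, of type $\tau$. By the chain rule, the KL divergence between the original and the new distribution of transcripts is $\sum_jz_{i,j}d_{\tau,j}$.

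Under both label vectors the error probability on task $i$ is at most $e^{-C}/4$. The Bretagnolle–Huber inequality therefore gives $\sum_jz_{i,j}d_{\tau,j}\ge C$. Summing $z_{i,j}$ over the tasks of each type gives a feasible solution of the LP, whose value is the expected number of labels. □

### A.4. Proof of Theorem 2

Fix an urn of type $\tau$. For an honest worker write $\beta_j=2p_{\tau,j}-1$. Treat the requester as an honest auditor with $\beta_k=1$.

**Lemma 3.** *With probability at least $1-\delta/3$, the following hold for every urn.*

*(a) Any $D$ consecutive workers include an expert for each type.*

*(b) The mean labels of any two blocks or packets differ by at most $4\xi$.*

*(c) If packet $P$ is cut from block $B$ with answers $a$, then $|\langle a\ell\rangle_P-\langle a\ell\rangle_B|\le\xi$.*

*(d) If an honest worker $j$ answers block $B$ and packet $P$, then $\langle\ell b\rangle_B$, $\langle b\rangle_B$, $\langle ab\rangle_P$, and $\langle b\rangle_P$ are within $\xi$ of $\beta_j$, $\beta_j\langle\ell\rangle_B$, $\beta_j\langle a\ell\rangle_P$, and $\beta_j\langle\ell\rangle_P$, respectively.*

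*(e) If any worker answers block $B$ together with a packet $P$ from an honest auditor $k$, then*
$$|\langle ab\rangle_P-\beta_k\langle\ell b\rangle_B|\le6\xi\qquad\text{and}\qquad|\langle b\rangle_P-\langle b\rangle_B|\le6\xi.$$

*Proof.* We exclude $O(n^3m)$ events, each of probability at most $2e^{-L}$. The count is valid because there are at most $nm$ urns, and each has at most $n^2$ intervals of slots, $n$ blocks, and $n$ packets.

For (a), a given set of $D$ arrivals has no expert for a given type with probability at most $(1-\alpha)^D\le e^{-L}$.

By Hoeffding's inequality, every interval of at least $s$ slots has mean label within $\xi$ of the urn's. Each packet is a random subset of its block, so its averages of $\ell$ and $a\ell$ are within $\xi$ of the block's. This gives (b) and (c). Part (d) is Hoeffding's inequality applied to the worker's own errors.

When the worker is honest, (e) follows from the earlier parts. Applying (c) and (d) to $k$ gives $|\langle a\ell\rangle_P-\beta_k|\le2\xi$. So $\langle ab\rangle_P$ is within $3\xi$ of $\beta_j\beta_k$, while $\beta_k\langle\ell b\rangle_B$ is within $\xi$ of it. The second inequality follows from (b) and (d).

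Now suppose that the worker is dishonest. Represent each honest answer as the true label times a noise sign, with independent signs indexed by worker, urn, and slot. Call a slot *sealed* until it is served to a dishonest worker or used as part of a packet. The packet that defines $\hat\mu$ counts as used. Let the *history* consist of:

- the arrival order and the adversary's coins;
- all randomness belonging to other urns;
- the splits and shuffles of slots made so far;
- the contents and noise signs of this urn's unsealed slots.

While the urn is open, the history determines every decision of the algorithm and everything the adversary has seen. Indeed, scores and acceptances are computed from used packets alone, backlogs depend only on the sizes and grades of accepted blocks, and tallies change only when the urn closes. In particular, the history determines which slots are unsealed next. By induction, conditional on the history, the sealed slots hold the remaining tasks in uniformly random order, and their noise signs keep their original independent distribution.

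Just before $B$ is served, both $B$ and $P$ are sealed. Condition on the history, on the contents of the other packets, and on the *set* of tasks in $B\cup P$. Then $P$ is a uniformly random $s$-subset of $B\cup P$. The worker sees all of her tasks in a uniformly random order and receives no feedback until she has answered them. Her answers $b$ are therefore independent of this subset and of the noise signs of $k$ on $P$.

Condition on $b$ as well. By Hoeffding's inequality, the averages of $\ell b$ and of $b$ over $P$ are within $\xi$ of their averages over $B\cup P$. Since $|B|\ge|P|$, the same is true of their averages over $B$. Applying the inequality to the noise signs gives $|\langle ab\rangle_P-\beta_k\langle\ell b\rangle_P|\le\xi$. Together these imply (e). □

Assume the event of Lemma 3. Give window $0$ depth $0$, and give window $w\ge1$ depth one more than that of window $\lfloor w/2\rfloor$. Every depth $t$ is at most $\log_2(2m)$, so $t\kappa\le\theta$. We prove the theorem by induction on the depth, along with two invariants for windows of depth $t$.

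(I) Every auditor $k$ has $\sigma_k\ge\beta_{\min}/2$, and each of her packets satisfies $\langle a\ell\rangle_P\ge(1-t\kappa)\sigma_k$.

(II) If the window is complete, it has an honest auditor $k$ with $\beta_k\ge\beta_{\min}$ and $\sigma_k\ge(1-t\kappa)\beta_k$.

Both hold for window $0$. Consider a block $B$ served at grade $g$ in a window of depth $t\ge1$, and let $\beta=2g-1\ge\beta_{\min}$. The parent window is complete, so it satisfies (I) and (II).

*Honest workers pass.* Suppose that worker $j$ is honest and $\beta_j\ge\beta$. By (d) and (I), every auditor $k$ of the parent window satisfies
$$\frac{\langle ab\rangle_{P_k}}{\sigma_k}\ge(1-(t-1)\kappa)\beta_j-\frac{2\xi}{\beta_{\min}}\ge(1-t\kappa)\beta_j.$$
Hence $\sigma\ge(1-t\kappa)\beta_j\ge\beta_j-\theta$. By (b) and (d),
$$|\langle b\rangle_{P_k}-\beta\hat\mu|\le\beta_j-\beta+5\xi\le\sigma-\beta+2\theta.$$
So $B$ is accepted. In particular every expert completes her qualifying run, and (a) gives (II).

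*Accepted blocks are accurate.* Suppose that $B$ is accepted, whoever answered it. Then $\sigma\ge\beta-2\theta\ge\beta_{\min}/2$. Let $k$ be the auditor given by (II) for the parent window. By (e) and the definition of $\sigma$,
$$\beta_k\langle\ell b\rangle_B\ge\sigma\sigma_k-6\xi\ge(1-(t-1)\kappa)\sigma\beta_k-6\xi.$$
Divide by $\beta_k$ and use $7\xi/\beta_{\min}=\kappa\beta_{\min}/2\le\kappa\sigma$ to obtain
$$\langle\ell b\rangle_B\ge(1-t\kappa)\sigma+\xi.$$
Together with (c), this proves (I). It also gives $\langle\ell b\rangle_B\ge\sigma-\theta$.

Next, the acceptance rule, (b), and (e) give
$$|\langle b\rangle_B-\beta\langle\ell\rangle_B|\le\sigma-\beta+2\theta+10\xi\le\sigma-\beta+3\theta.$$
Let $W_y$ be the number of wrong answers on $B_y$. The indicator of $\ell_i=y$ equals $(1+y\ell_i)/2$, so
$$\begin{aligned}2\big[(1-g)|B_y|-W_y\big]&=\sum_{i\in B_y}(\ell_ib_i-\beta)\\&=\frac{|B|}2\Big[\langle\ell b\rangle_B-\beta+y\big(\langle b\rangle_B-\beta\langle\ell\rangle_B\big)\Big]\ \ge\ -2\theta|B|.\end{aligned}$$
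Thus $B$ is $g$-accurate. □

### A.5. Proof of Lemma 2

A worker has at most $G+1$ runs of each type. Blocks have size at most $M\le n$, so each run has at most $\eta^{-1}\log_2(2n)$ blocks. She therefore receives at most $R$ blocks of each type. A worker who becomes an auditor serves at most two windows, so she needs at most $2DR\le Q/s$ packets. The requester needs at most $DR+1\le Q/s$.

For each type, a worker answers at most $RDs\le Q/2$ test questions and at most $2Q/\eta$ tasks in qualifying blocks. By (1), her rejected production blocks contain at most $TGs+\eta M$ tasks in all, and $Gs\le Q/2$. By (2), her total is at most
$$(1-2\eta)M+\eta M+3TQ/\eta\le M.$$
It follows that no urn runs out during a session. She sees one urn of each type and no slot twice, so her tasks are distinct.

Now assume the event of Theorem 2, and let $u$ be the number of urns. Every completed qualifying run contains at least $Q/\eta$ accepted answers, so there are at most $\eta Y/Q$ such runs. There are consequently at most $\eta Y+uQ$ test questions.

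By (1), the rejected answers number at most $\eta Y$, plus $s$ for each run. The runs in one window of one urn contribute at most $D(G+1)s\le Q$ to the second term. Every complete window contains a completed qualifying run, and every urn has at most one incomplete window. So the second term totals at most $\eta Y+uQ$. Therefore
$$X\le(1+3\eta)Y+2uQ.$$

Each urn except the last of its type has served at least $N-Q-M\ge N/2$ slots, so
$$u\le T+2X/N.\tag{3}$$
By (2), $2TQ\le\eta n$ and $4Q/N\le\eta$. Hence $(1-\eta)X\le(1+3\eta)Y+\eta n$, which implies the claim. □

### A.6. Proof of Theorem 3

*Step 1: a comparison solution.* For $j\in H$ with $p_{\tau,j}\ge p_{\min}$, let $g_{\tau,j}$ be the largest grade that is at most $p_{\tau,j}$. Rounding $p=\min\{p_{\tau,j},p_\tau\}$ down to this grade multiplies $\lambda(p)$ by at least $1-\eta$. By concavity, the same holds for $2p-1=\tanh(\lambda(p)/2)$. Thus $d(g_{\tau,j})\ge(1-\eta)^2d_{\tau,j}$.

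Multiply an optimal LP solution by $1-4\eta$, and then scale each type down further as needed. This gives a solution $\bar y$ for which, with $\bar c_{\tau,j}=d(g_{\tau,j})\bar y_{\tau,j}$,
$$\sum_\tau\bar y_{\tau,j}\le(1-4\eta)M,\qquad\sum_j\bar c_{\tau,j}=mr_\tau,\qquad\sum_{\tau,j}\bar y_{\tau,j}\le(1-4\eta)\mathrm{OPT}.$$
We set $\bar y_{\tau,j}=\bar c_{\tau,j}=0$ wherever $g_{\tau,j}$ is undefined. This solution does not depend on the arrival order.

Now index the workers by arrival, and let $\Delta_{\tau,j}=\sum_{k\le j}(r_\tau-\bar c_{\tau,k})$. For each type, the numbers $\bar c_{\tau,j}$ lie in $[0,CM]$ and their squares sum to at most $C^2Mn$. By Bernstein's inequality and $ML\le n$, with probability at least $1-\delta/3$,
$$|\Delta_{\tau,j}|\le3C\sqrt{MnL}\quad\text{for all }\tau,j.\tag{4}$$
Assume (4) and the event of Theorem 2. The rest of the argument is deterministic.

*Step 2: one session.* Let $Z_j$ be the backlog vector used in session $j$, and let $Z_{m+1}$ be the final one. Suppose that session $j$ yields $Y_j$ accepted answers and increases each $I_\tau$ by $c_{\tau,j}$. Define the nonnegative quantities
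$$e_j=Y_j-\sum_\tau\frac{c_{\tau,j}}{d(g_\tau)},\qquad\bar e_j=\sum_\tau\Big(\bar y_{\tau,j}-\frac{\bar c_{\tau,j}}{d(g_\tau)}\Big).$$
We claim that
$$\rho Z_j\cdot c_j-e_j\ \ge\ \rho Z_j\cdot\bar c_j-\bar e_j.\tag{5}$$
The left side is the total value of the accepted answers. Each of these values is nonnegative, including those in qualifying runs, since $v(\tau,g_\tau)\ge0$. The right side is $\sum_\tau\bar y_{\tau,j}v(\tau,g_{\tau,j})$.

Suppose that the right side is positive. Then $j$ is honest and $v^*=\max_\tau v(\tau,g_{\tau,j})>0$. The maximizing type is unfinished, since finished types have no positive values. By Theorem 2, a run for the maximizing pair is never rejected. So the session ends at the production limit, during that run or earlier. By (1), at least $(1-2\eta)M-s-\eta M\ge(1-4\eta)M$ production answers have then been accepted, each of value at least $v^*$. The right side is at most $(1-4\eta)Mv^*$, which proves (5).

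*Step 3: summing over sessions.* For every type, finished or not, $Z_{\tau,j+1}^2\le(Z_{\tau,j}+r_\tau-c_{\tau,j})^2$. Expanding the square, applying (5), and summing over $j$ gives
$$\sum_je_j+\frac\rho2\|Z_{m+1}\|_2^2\le\sum_j\bar e_j+\rho\sum_jZ_j\cdot(r-\bar c_j)+\frac\rho2\sum_j\|r-c_j\|_2^2.$$

Since $\Delta_{\tau,0}=\Delta_{\tau,m}=0$, summation by parts gives
$$\sum_jZ_{\tau,j}(r_\tau-\bar c_{\tau,j})=\sum_{j<m}(Z_{\tau,j}-Z_{\tau,j+1})\Delta_{\tau,j}.$$
The backlog $Z_\tau$ starts at zero, stays nonnegative, and rises by at most $r_\tau$ per session. Its total variation is therefore at most $2Cn_\tau$. By (4),
$$\sum_jZ_j\cdot(r-\bar c_j)\le6C^2n\sqrt{MnL}.$$

All coordinates of $r$ and $c_j$ lie in $[0,CM]$, and $\sum_\tau I_\tau\le2Cn$ by Lemma 1. Hence $\sum_j\|r-c_j\|_2^2\le3C^2Mn$. The last two terms of the summed inequality thus total at most $8\rho C^2n\sqrt{MnL}$, which is at most $\eta n$ by (2). We have shown
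$$\sum_je_j+\frac\rho2\|Z_{m+1}\|_2^2\le\sum_j\bar e_j+\eta n.\tag{6}$$

The right side of (6) is at most $2Cn/d_{\min}$. So $\|Z_{m+1}\|_2^2\le\eta^2C^2n^2/T$, and Cauchy–Schwarz gives $\sum_\tau Z_{\tau,m+1}\le\eta Cn$.

Finally, Lemma 1 gives $I_\tau\le mr_\tau/(1-7\eta)$. Using (6) again,
$$Y=\sum_je_j+\sum_\tau\frac{I_\tau}{d(g_\tau)}\le\frac{1}{1-7\eta}\Big(\sum_j\bar e_j+\sum_\tau\frac{mr_\tau}{d(g_\tau)}\Big)+\eta n.$$
The expression in parentheses equals $\sum_{\tau,j}\bar y_{\tau,j}\le(1-4\eta)\mathrm{OPT}$. Since $n\le\mathrm{OPT}$ and $\eta\le1/100$, we get $Y\le(1+5\eta)\mathrm{OPT}$. □

### A.7. Proofs of Theorem 4 and Corollary 1

Assume the event of Theorem 3.

**Bounding the number of labels.** By Lemma 2,
$$X\le(1+5\eta)^2\,\mathrm{OPT}+2\eta n\le(1+13\eta)\,\mathrm{OPT}.$$

**Bounding the error.** By Lemma 1, at most $(\epsilon+\eta)n$ tasks retire with the wrong sign. A finished type has fewer than $N$ active tasks at each tally, so the finished types have at most $TVN\le\eta n$ active tasks in all.

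For an unfinished type, the update rule gives $I_\tau\ge mr_\tau-Z_{\tau,m+1}$. By Lemma 1, it has at most $7\eta n_\tau+Z_{\tau,m+1}/C$ mislabeled tasks. These bounds sum to at most $8\eta n$. The total number of mislabeled tasks is at most $(\epsilon+10\eta)n$.

**Bounding the number of gold tasks.** We have $X\le2Cn/d_{\min}$ and $n/N\le2TV/\eta$. By (3), at most
$$u_0=T+\Big\lceil\frac{8TVC}{\eta d_{\min}}\Big\rceil$$
urns are opened. The actual algorithm draws $u_0$ independent uniform orderings of all $n$ tasks in advance, and obtains the labels of the first $\lceil2Qn/N\rceil$ tasks in each. This is at most $K/\alpha$ tasks for a suitable polynomial $K$. It arranges the $u$th urn according to the $u$th ordering.

The set of tasks in an urn is independent of the ordering used for it. The number of them that fall in the labeled prefix is therefore hypergeometric, with mean at least $2Q$. By Chernoff's inequality and a union bound, with probability at least $1-\delta/3$ the first $Q$ slots of each of the first $u_0$ urns hold gold tasks. When this event and that of Theorem 3 both hold, the actual and idealized algorithms coincide. The total failure probability is at most $\delta$. This proves Theorem 4.

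For the corollary, the given workers are experts because $1-\epsilon/2\ge1/(1+\epsilon)$. There is a single grade $g$, with $\lambda(g)=A$, $C=2A$, and $d(g)\ge A/3$. Hence $\alpha mM\ge6n$ makes the LP feasible. A task retires after one accepted answer, so $Y\le n$. Lemma 2 then gives $X\le(1+7\eta)n$. □

### A.8. Proof of Theorem 5

In each part, a dishonest worker either flips a fair coin or deliberately gives the true label. Call a task *exposed* if it is gold, or has been answered by an honest worker, or has been deliberately answered correctly. Given the transcript and the identities of the honest workers, the labels of unexposed tasks are independent and uniform. Each is mislabeled with probability $1/2$, so the expected number of exposed non-gold tasks must be at least $n'$. Note also that an arriving worker's honesty is independent of all earlier sessions and of the algorithm's coins.

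**Parts 1 and 2.** Dishonest workers always flip coins. The expected number of honest workers who are asked anything is at most $\alpha\bar X$, and each exposes at most $M$ tasks. This proves part 1. If each worker's tasks are fixed before she answers, the expected number of honest labels is at most $\alpha\bar X$. This proves part 2.

**Part 3.** Dishonest workers answer correctly on tasks that an honest worker has seen, and flip coins otherwise. Call a question *revealing* if it is a gold task that no honest worker has seen.

Condition on the earlier sessions, on which earlier workers were honest, and on the algorithm's coins and gold labels. Until the first revealing question, the current worker's answers have the same distribution whether or not she is honest: they are correct on tasks that honest workers have seen, and independent and uniform on the others. So the expected number of honest labels given before any revealing question in their session is at most $\alpha\bar X$.

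At most $n_0$ honest sessions contain a revealing question, since each such session uses up a gold task. Hence $n'\le\alpha\bar X+n_0M$.

**Part 4.** For each task, dishonest workers flip coins the first $\lceil1/\alpha\rceil$ times that they are asked it, and answer correctly afterwards. They expose at most $\alpha\bar X$ tasks in expectation. Now call a question *revealing* if it is a gold task on which a dishonest worker would still flip a coin.

Before the first revealing question of a session, all gold answers are correct, so the sequence of questions does not depend on the worker's honesty. Whether the session reaches a revealing question, and its length if it does not, are therefore independent of her honesty. Honest sessions with no revealing question supply at most $\alpha\bar X$ labels in expectation.

At most $n_0\lceil1/\alpha\rceil$ dishonest sessions reach a revealing question. So the expected number of honest sessions that do is at most
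$$\frac{\alpha}{1-\alpha}\,n_0\Big\lceil\frac1\alpha\Big\rceil\le3n_0.$$
Hence $n'\le2\alpha\bar X+3n_0M$. □
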